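\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb,epigraph}
\usepackage[pdfpagemode=UseNone,pdfstartview=FitH]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\f}{\hat{f}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbf{P}}
\DeclareMathOperator{\Range}{Range}

\title{Short orders and p-values: a direct proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gurevich and Vovk proved that a statistic with values in a short linear order
induces a range-exact p-function, which is exact if the statistic is diffuse or
if ties are broken at random. We derive all three claims directly, by writing
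the event ``the p-value is at most $\eps$'' and its complement as unions of tails.
\end{abstract}

\setlength{\epigraphwidth}{0.65\textwidth}
\epigraph{\ldots it is an error to believe that rigor in the proof is the enemy
of simplicity.}{David Hilbert, 1900}

\section{Introduction}

A statistic $f$ on a probability space $(\Omega,\Sigma,\P)$, with values in a
linearly ordered set $R$, assigns to an outcome $x$ the p-value
\begin{equation}\label{eq:p}
  \f(x)=\P[f\le f(x)],
\end{equation}
where $[f\le r]$ abbreviates $\{y\in\Omega: f(y)\le r\}$. For $R=\R$ three facts
are classical. First, $\P[\f\le\eps]\le\eps$, with equality when $\eps$ is a value
of $\f$. Second, $\f$ is uniformly distributed on $[0,1]$ if the distribution of
$f$ has no atoms. Third, breaking ties at random makes the p-value uniform in
any case. For which other orders do these facts hold? And how much work does it
take to prove them?

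Gurevich and Vovk \cite{GV} dealt with the first question. Their main result
(Theorems 3.3, 3.6, 4.3, and 5.3 there) is that all three facts hold when $R$ is
short, that is, contains no copy of the first uncountable ordinal $\omega_1$ or
of its reverse. An example of theirs shows what these two orders can do.

\begin{example}\label{ex:long}
Let $\Omega=\omega_1$. The events are the countable sets, of probability 0, and
their complements, of probability 1. Give $R$ the $\sigma$-algebra generated by
the segments $(-\infty,r]$. If $f:\Omega\to R$ is strictly increasing, each
$[f\le r]$ is countable or all of $\Omega$, and $\f\equiv0$. If $f$ is strictly
decreasing, each $[f\le r]$ is empty or co-countable, and $\f\equiv1$, although
every value of $f$ has probability 0. \hfill$\triangleleft$
\end{example}

This note concerns the second question. The usual proofs for $\R$ go through
quantiles, which a short order may lack. The proof in \cite{GV} first shows that
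the operation $f\mapsto\f$ is idempotent, that diffuseness can be tested on
points, that it passes from $f$ to $\f$, and that lexicographic products
preserve shortness. None of these four steps is needed. The set $[\f\le\eps]$ is
the union of the lower tails of probability at most $\eps$. Unless a single
point of $R$ is in the way, its complement is the union of the upper tails of
probability less than $1-\eps$. Shortness carries each bound from the tails to
their union, and the three facts follow. The proofs below rely only on countable
additivity, the product measure, and transfinite recursion. Earlier work is
discussed in Appendix~\ref{app:history}.

\section{Test statistics}

The terminology is that of \cite{GV}. All orders are linear.

\subsection{Short orders}

\begin{definition}
An ordered set is \emph{short} if it contains no strictly increasing and no
strictly decreasing sequence $\langle s_\alpha:\alpha<\omega_1\rangle$.
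\end{definition}

Subsets and reverses of short orders are short. So is $\R$, since the open
intervals between consecutive terms of such a sequence would contain uncountably
many distinct rationals. Shortness enters the proofs only through the following
lemma.

\begin{lemma}\label{lem:union}
Let $S$ be short, let $c\ge0$, and let $(E_s)_{s\in S}$ be a nondecreasing or
nonincreasing family of events, each of probability at most $c$. Then
$E=\bigcup_{s\in S}E_s$ is an event of probability at most $c$.
\end{lemma}

\begin{proof}
Reversing $S$ if necessary, assume that the family is nondecreasing. Some
countable subfamily has union $E$. Otherwise we could recursively choose
$s_\alpha$, for all $\alpha<\omega_1$, with
$E_{s_\alpha}\not\subseteq\bigcup_{\beta<\alpha}E_{s_\beta}$; this forces
$s_\beta<s_\alpha$ for $\beta<\alpha$, contrary to shortness. Thus $E$ is an
event. Any finite union of members of the subfamily is empty or is itself a
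member, so $\P(E)\le c$ by countable additivity.
\end{proof}

\subsection{Test statistics and their tails}

\begin{definition}
Let $R$ be a short ordered set with a $\sigma$-algebra containing every segment
$(-\infty,r]$. A measurable function $f:\Omega\to R$ is a \emph{test statistic}.
It \emph{induces} the function $\f$ given by \eqref{eq:p}. Its distribution on
$R$ is denoted by $\P_f$.
\end{definition}

From now on $f$ is a test statistic. By Lemma~\ref{lem:union}, applied in
$(R,\P_f)$ with $c=1$, each set $(-\infty,r)=\bigcup_{s<r}(-\infty,s]$ is
measurable. Hence so are $\{r\}$ and $[r,\infty)$. Put
\[
  a(r)=\P[f<r],\qquad b(r)=\P[f\le r].
\]
Then $\f(x)=b(f(x))$, both $a$ and $b$ are nondecreasing, $a\le b$, and
\begin{equation}\label{eq:ab}
  b(r)\le a(s)\qquad\text{whenever } r<s.
\end{equation}

\section{Induced p-functions}

\begin{definition}
A measurable $g:\Omega\to[0,1]$ is a \emph{p-function} if $\P[g\le\eps]\le\eps$
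for all $\eps\in[0,1]$. It is \emph{range-exact} if, in addition, equality holds
for all $\eps\in\Range g$, and \emph{exact} if equality holds for all
$\eps\in[0,1]$.
\end{definition}

\begin{theorem}\label{thm:valid}
For every test statistic $f$, the function $\f$ is a range-exact p-function.
\end{theorem}

\begin{proof}
Fix $\eps\in[0,1]$. Since $b$ is nondecreasing,
\begin{equation}\label{eq:lower}
  [\f\le\eps]=\bigcup_{r:\,b(r)\le\eps}[f\le r].
\end{equation}
Each term has probability $b(r)\le\eps$. By Lemma~\ref{lem:union}, the union is
an event (so $\f$ is measurable) of probability at most $\eps$. If $\eps=\f(x)$,
the term with $r=f(x)$ already has probability $\eps$.
\end{proof}

The characterizations in Theorems 3.3 and 3.6 of \cite{GV} are now immediate.

\begin{corollary}\label{cor:char}
For a measurable $g:\Omega\to[0,1]$, these conditions are equivalent.
\begin{enumerate}
\item $g=\f$ for some test statistic $f$.
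\item $g$ is a range-exact p-function.
\item $\P[g\le\eps]=\eps$ whenever $\eps\in\Range g$.
\item $\hat g=g$.
\end{enumerate}
\end{corollary}

\begin{proof}
Theorem~\ref{thm:valid} gives $1\Rightarrow2$, and $2\Rightarrow3$ holds by
definition. For $3\Rightarrow4$ take $\eps=g(x)$, and for $4\Rightarrow1$ take
$f=g$.
\end{proof}

\section{Diffuse test statistics}

Say that a point $r\in R$ \emph{straddles} $\eps$ if $a(r)\le\eps<b(r)$. When
there is no such point, the argument for Theorem~\ref{thm:valid} also works from
the other end of $R$.

\begin{lemma}\label{lem:exact}
If no point straddles $\eps\in[0,1]$, then $\P[\f\le\eps]=\eps$.
\end{lemma}

\begin{proof}
By assumption, $b(r)>\eps$ if and only if $a(r)>\eps$. Since $a$ is nondecreasing,
\begin{equation}\label{eq:upper}
  [\f>\eps]=\bigcup_{r:\,a(r)>\eps}[f\ge r].
\end{equation}
Each term has probability $1-a(r)<1-\eps$, so $\P[\f>\eps]\le1-\eps$ by
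Lemma~\ref{lem:union}. Thus $\P[\f\le\eps]\ge\eps$, and Theorem~\ref{thm:valid}
gives the opposite inequality.
\end{proof}

An \emph{atom} is a measurable set of positive probability that is not a disjoint
union of two such sets. The statistic $f$ is \emph{diffuse} if $\P_f$ has no atoms.

\begin{theorem}\label{thm:diffuse}
For every diffuse test statistic $f$, the p-function $\f$ is exact.
\end{theorem}

\begin{proof}
If $r$ straddled some $\eps$, then $\{r\}$ would be an atom, of probability
$b(r)-a(r)>0$. So Lemma~\ref{lem:exact} applies to every $\eps\in[0,1]$.
\end{proof}

\section{Randomized p-values}

Let $f$ again be any test statistic. Equip $\Omega\times[0,1]$ with the product
$\bar\P$ of $\P$ and the uniform distribution. Define $F(x,u)=(f(x),u)$, and
order $R\times[0,1]$ lexicographically, so that $u$ serves only to break ties. The set
\[
  [F\le(r,u)]=\bigl([f<r]\times[0,1]\bigr)\cup\bigl([f=r]\times[0,u]\bigr)
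\]
is an event of probability $a(r)+u\,(b(r)-a(r))$. Applied to $F$ and $\bar\P$,
formula \eqref{eq:p} therefore gives the \emph{randomized p-value}
\begin{equation}\label{eq:rand}
  \hat F(x,u)=a(r)+u\,(b(r)-a(r))\in[a(r),b(r)],\qquad r=f(x).
\end{equation}

\begin{theorem}\label{thm:rand}
For every test statistic $f$, the function $\hat F$ is an exact p-function.
\end{theorem}

\begin{proof}
Fix $\eps\in[0,1]$. If no point straddles $\eps$, each segment $[a(r),b(r)]$ lies
in $[0,\eps]$ or in $(\eps,1]$. Hence $[\hat F\le\eps]=[\f\le\eps]\times[0,1]$,
an event of probability $\eps$ by Lemma~\ref{lem:exact}.

If $r$ straddles $\eps$, write $\eps=a(r)+v\,(b(r)-a(r))$ with $v\in[0,1)$. By
\eqref{eq:ab} and \eqref{eq:rand}, we have $\hat F(x,u)\le a(r)\le\eps$ when
$f(x)<r$, and $\hat F(x,u)\ge b(r)>\eps$ when $f(x)>r$. When $f(x)=r$, the
inequality $\hat F(x,u)\le\eps$ means $u\le v$. Hence
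$[\hat F\le\eps]=[F\le(r,v)]$, an event of probability $\eps$.
\end{proof}

\begin{remark}
Theorem~5.3 of \cite{GV} is the case $R=\R$; the extension to all test statistics
is noted there after the proof. That proof applies the diffuse case to $F$, and
so has to check that $R\times[0,1]$ is short and that $F$ is diffuse. Here
Lemma~\ref{lem:union} is only ever applied to families indexed by subsets of $R$.
\end{remark}

\section{A summary}

Both proofs start by passing to a countable subfamily. Lemma~\ref{lem:union} is
a form of the continuity statements in Proposition~2.9 and Corollary~2.11 of
\cite{GV}, and we reproved it by the same standard recursion. The simplification
lies in everything after that point, and comes from applying the lemma to the
unions \eqref{eq:lower} and \eqref{eq:upper}. The table lists what is dispensed with.

\begin{center}
\small
\begin{tabular}{llp{0.43\textwidth}}
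\hline
Here & In \cite{GV} & Steps of \cite{GV} no longer needed\\
\hline
Thm.~\ref{thm:valid}, Cor.~\ref{cor:char} & Thms.~3.3, 3.6 &
Idempotence of $f\mapsto\f$ (Lemma~3.2); the limit argument for $\eps$ outside
the range.\\[3pt]
Thm.~\ref{thm:diffuse} & Thm.~4.3 &
Reduction of atoms to points (Lemma~4.1); diffuseness of $\f$ (Proposition~4.2);
the analysis of gaps in $\Range\f$.\\[3pt]
Thm.~\ref{thm:rand} & Thm.~5.3 &
Shortness of lexicographic products (Lemma~5.1); points in product spaces
(Lemma~5.2); Lemma~4.1 again.\\
\hline
\end{tabular}
\end{center}

The one set-theoretic step that remains is where shortness has to be used. In
Example~\ref{ex:long}, the whole of $\Omega$ is a union of tails of probability 0.

\appendix
\section{History of the argument}\label{app:history}

For real-valued statistics the theorems are old. Validity of p-values defined by
nested rejection regions is textbook material \cite[Lemma~3.3.1]{LR}, and it is
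folklore that one can prove validity by exhausting the half-line
$\{r: b(r)\le\eps\}$ from within. Equation~\eqref{eq:lower} is that idea with no
reference to an endpoint. Uniformity of \eqref{eq:rand} on the real line can be
found in Ferguson \cite{Ferguson} and R\"uschendorf
\cite[Proposition~2.1]{Rueschendorf}. The customary proof locates an
$\eps$-quantile and asks whether it carries positive mass, as one does when
constructing a Neyman--Pearson test of prescribed size. The two cases of
Theorem~\ref{thm:rand} descend from this, and the computation in the second case
is the classical one. In the first case, the complementary unions
\eqref{eq:lower} and \eqref{eq:upper} take the place of the quantile.

Other ordered sets have been considered several times. Gurevich and Vovk treated
countable sample spaces in \cite{GVintro}. G\'alvez-Rodr\'iguez and
S\'anchez-Granero \cite{GS} study the functions $a$ and $b$, together with a
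pseudo-inverse, on separable orders. Covington and Miller
\cite[Theorem~2.4]{CM} establish uniformity of \eqref{eq:rand} for orders on
standard Borel spaces that have a Borel order embedding into $\R$. These settings
do not include all short orders: the lexicographic $\R\times[0,1]$ is short, but
is neither separable nor embeddable in $\R$.

The recognition that shortness is the relevant hypothesis is due to Gurevich and
Vovk \cite{GV}, as are the statements of all three theorems in this generality.
Theirs is the only earlier proof for all short orders known to us.

\end{document}
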